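# A short proof of on-line learning in Hirsch's adaline-like network

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of Hirsch's theorem that a continually adapting adaline-like network learns consistent labels of nearly orthogonal, frequently repeated patterns. One scalar variable takes the place of the phase plane theory, and one induction bounds the weights. The original constants are kept, and the admissible learning rate is made explicit. The published statements need two corrections, both confined to the start of the input stream; an example shows that both are necessary.

*Keywords:* Adaline; Continual learning; Liénard variable; Neural networks; On-line training

## 0. Introduction

A network whose weights are never frozen alters its memory every time it is used. Each input disturbs what has been stored about the others, and the network must repair the damage without a teacher.

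Hirsch [3] studied a continuous-time relative of the adaline [8] in which this repair can be guaranteed. The inputs are unit vectors whose mutual inner products are less than $\varepsilon$ in absolute value, and each recurs in every $N+1$ consecutive presentations. His main result is that if $N\varepsilon$ is small, adaptation is slow and presentations are long, then the weights stay bounded and a label taught once is recalled until it is contradicted.

We prove this using only elementary calculus and the Cauchy–Schwarz inequality. The conclusions are those of [3], under the same inequalities, with two qualifications:

(a) The stated bound on the response to a pattern holds once that pattern has been presented. Until then a larger bound holds.

(b) When $N=1$, a label taught at the very first step requires a slightly stronger separation of the patterns.

Without these qualifications the statements are false.

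Section 1 defines the network. Sections 2 and 3 treat one pattern and two patterns, and give the counterexample. The theorems are stated in Section 4, discussed in Section 5 and proved in Section 6.

### 0.1. Comparison with earlier work

The only earlier proof known to me is Hirsch's. From it come the reduction to a planar system, the interference estimate (7), the growth factor $1+\varepsilon$ per presentation, and the plan of alternating small disturbances with recovery. All of these are proved again here.

For recovery, [3] classifies the equilibria, combines area contraction with a generalized Poincaré–Bendixson theorem, perturbs from zero learning rate, and invokes an estimate of a basin of attraction whose proof is omitted. Proposition 2.1 replaces all of this. Its auxiliary variable is, up to a constant, the one classically used for Liénard's equation [5].

For boundedness, [3] works block by block, summing a geometric series and estimating it by the mean value theorem. We instead carry one constant through a single induction.

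The first presentations are handled by telescoping Pythagoras' theorem. This device is standard for Kaczmarz's method [4] and in energy arguments for adaptive filters and perceptrons [7]. The relation of such methods to forgetting is developed in [2,6] for linear models which are given the target at every step. Here the target may be given only once.

## 1. The network

Fix a gain $\kappa>1$ and a learning rate $\lambda>0$, and let
$$g(s)=\max\{-1,\min\{1,\kappa s\}\}.$$
While a unit vector $P\in\mathbb R^d$ is presented with a training signal $I\in\{-1,0,1\}$, the output $y\in\mathbb R$ and the weight vector $M\in\mathbb R^d$ obey
$$\dot y=-y+g(M\cdot P+I),\qquad \dot M=\lambda(y-M\cdot P)P. \tag{1}$$
The value $I=0$ means that no teacher is present. The *response* $x=M\cdot P$ and the output satisfy
$$\dot x=\lambda(y-x),\qquad \dot y=-y+g(x+I). \tag{2}$$
These systems are globally Lipschitz, so solutions are unique and exist for all time.

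Since $|g|\le1$, the condition $|y|\le1$ persists, and we assume it throughout. Solving the first equation of (2) gives
$$x(t)=e^{-\lambda t}x(0)+(1-e^{-\lambda t})\bar y,$$
where $\bar y\in[-1,1]$ is a weighted average of $y$ over $[0,t]$. Hence
$$|x(t)|\le\max\{1,|x(0)|\},\qquad |x(t)|\le1+e^{-\lambda t}|x(0)|,\qquad |x(t)-x(0)|\le1+|x(0)|. \tag{3}$$

Hirsch asks that $\lambda$ be sufficiently small. For us this will mean
$$4\lambda\le\min\{1/4,\ \kappa^{-1},\ 1-\kappa^{-1}\}, \tag{4}$$
which is assumed from now on.

## 2. Training on one pattern

The network produces a label $J$ if it is taught $J$, or if its response already leans slightly toward $J$.

**Proposition 2.1.** *Given $L,\eta>0$, there is a time $T_0=T_0(\kappa,\lambda,L,\eta)$ with the following property. Let $J\in\{-1,1\}$, and let $(x,y)$ solve (2) with $|x(0)|\le L$. Suppose that either $I=J$, or $I=0$ and $Jx(0)\ge3\lambda$. Then*
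$$|x(t)-J|<\eta\quad\text{and}\quad|y(t)-J|<\eta\qquad\text{for all }t\ge T_0 .$$

**Proof.** Since $g$ is odd, we may take $J=1$. Put $w=x-\lambda(1-y)$. Then
$$w\le x\le w+2\lambda,\qquad \dot w=\lambda\,[\,g(x+I)-x\,]. \tag{5}$$
We have $w(0)\ge a$, where $a=\lambda$ if $I=0$ and $a=-L-2\lambda$ if $I=1$.

Whenever $a\le w\le\kappa^{-1}$, the response lies in the compact interval $K=[a,\kappa^{-1}+2\lambda]$, whose right endpoint is less than $1$. On $K$ we have $g(x+I)>x$. For $I=0$ this is because $\min\{\kappa x,1\}>x$ on $(0,1)$. For $I=1$ it is because $g(x+1)\ge\min\{x+1,1\}>x$ on $[-1,1)$, while $g\ge-1>x$ for $x<-1$.

Thus $\dot w\ge m$ whenever $a\le w\le\kappa^{-1}$, with $m>0$ depending only on $\kappa,\lambda,L$. It follows that $w\ge\kappa^{-1}$ from time $\tau=(\kappa^{-1}-a)/m$ onward.

From then on $x\ge\kappa^{-1}$, so $g(x+I)=1$. Now (2) is a linear system in $(x-1,y-1)$ with eigenvalues $-\lambda$ and $-1$. At time $\tau$ we have $|x|\le\max\{1,L\}$ and $|y|\le1$, so the convergence to $(1,1)$ is uniform. ∎

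## 3. Interference between two patterns

While $P$ is presented, $M$ moves parallel to $P$:
$$M(t)=M(0)+(x(t)-x(0))P. \tag{6}$$
By (3), the response to another pattern $Q$ therefore satisfies
$$|M(t)\cdot Q-M(0)\cdot Q|\le|P\cdot Q|\,(1+|x(0)|). \tag{7}$$
Also, the component of $M$ orthogonal to $P$ is fixed, so
$$\|M(t)\|^2-x(t)^2\ \text{ is constant.} \tag{8}$$

If the initial weights are large, the disturbance in (7) can erase a label.

**Example 3.1.** Take $\kappa=100$, any $\lambda$ satisfying (4), and
$$P=(1,0),\qquad Q=(0.28,\,0.96),\qquad M(0)=(0,\,2.5),\qquad y(0)=0.$$
Present $P$ with signal $1$, then $Q$ with signal $-1$, then $P$ with signal $0$, each for time $T$. As $T\to\infty$, Proposition 2.1 and (6) give
$$M(T)\to(1,\,2.5),\qquad M(T)\cdot Q\to2.68,$$
$$y(2T)\to-1,\qquad M(2T)\cdot P\to1-0.28\times3.68=-0.0304 .$$
So for large $T$ the third presentation starts in the quadrant $x<0$, $y<0$. When $I=0$ this quadrant is forward invariant for (2), since the field points inward along its edges and the origin is an equilibrium. The output stays negative, although $P$ was taught the label $1$.

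## 4. Training on a stream of patterns

Let $\mathcal P\subset\mathbb R^d$ be a set of patterns, and let $t_0<t_1<\cdots$. During *step* $k\ge1$, which is the interval $[t_{k-1},t_k]$, system (1) runs with pattern $P_k\in\mathcal P$ and signal $I_k\in\{-1,0,1\}$. Both $M$ and $y$ are continuous from one step to the next.

The assumptions involve an integer $N\ge0$ and numbers $\varepsilon>0$, $R>1$, $T>0$.

**Hypothesis 4.1.**

- *Geometry:* The patterns are unit vectors, and $|P\cdot Q|<\varepsilon$ when $P\ne Q$.
- *Duration:* Every step lasts at least $T$.
- *Recurrence:* Any $N+1$ consecutive steps include every pattern.
- *Initial state:* $|y(t_0)|\le1$ and $\|M(t_0)\|<R$.
- *Learning rate:* $\lambda$ satisfies (4).

As in [3], put $\theta=N\varepsilon(1+\varepsilon)^N$.

**Theorem 4.2.** *Suppose*
$$\theta<\frac{R-1}{R+1}. \tag{9}$$
*There is a $T_*=T_*(\lambda,\varepsilon,N,R)$ such that Hypothesis 4.1 with $T\ge T_*$ implies, for every $k$,*
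$$|M(t)\cdot P_k|<R\qquad\text{for all }t\ge t_k . \tag{10}$$
*Moreover $|M(t)\cdot P_k|<R+\theta(R+1)$ for all $t\ge t_0$.*

A pair $(P,J)$ with $J\in\{-1,1\}$ is *consistent from step $n$* if $(P_n,I_n)=(P,J)$, and $I_k\in\{0,J\}$ whenever $k\ge n$ and $P_k=P$. These are the eventually consistent pairs of [3]. Nothing is assumed about the signals given with other patterns.

**Theorem 4.3.** *Let $\rho>0$, and suppose that (9) holds and*
$$N\varepsilon<\frac{1-\kappa^{-1}}{R+1}. \tag{11}$$
*There is a $T_*=T_*(\kappa,\lambda,\varepsilon,N,R,\rho)$ such that Hypothesis 4.1 with $T\ge T_*$ implies the following. If $(P,J)$ is consistent from step $n$ and $(N,n)\ne(1,1)$, then*
$$|y(t_k)-J|<\rho\qquad\text{whenever }k\ge n\text{ and }P_k=P. \tag{12}$$
*The same holds for $N=n=1$ if (11) is true with $\theta$ in place of $N\varepsilon$.*

## 5. Discussion

The theorems are numbered as in [3]. Condition (9) is Hirsch's (12). Condition (11) is his (14) without the small positive $\delta$ that he subtracts from the numerator, so it is no more restrictive. As in his paper, $T_*$ is independent of the dimension, the patterns, their order and the signals.

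Hirsch asserts (10) from the initial time onward, and (12) without exception. Example 3.1 contradicts both assertions. Continue it by alternating $Q$ and $P$ with signal $0$, and take $N=1$, $\varepsilon=0.281$, $R=2.51$. Hypothesis 4.1 holds, and so do (9) and (11):
$$\theta<0.36<\frac{1.51}{3.51},\qquad N\varepsilon(R+1)=0.98631<0.99 .$$
Yet for every small $\lambda$ and all large $T$ we have $M(t_1)\cdot P_2>R$ and $y(t_3)<0$, although $(P,1)$ is consistent from step $1$.

The basin estimate stated without proof in [3] also needs a restriction on $\lambda$ in terms of $\kappa$, such as (4). It says that for any $\lambda<1$, the states with $|x-1|<1-\kappa^{-1}$ and $|y|\le1$ are attracted to $(1,1)$. Take $\lambda=1/2$, $\kappa=100$, $I=0$, and start at $(0.02,-1)$. Since $\dot y\le2$, we have $y\le-1/2$ until time $1/4$, and during this time $\dot x\le-1/4$ as long as $x\ge0$. The solution therefore enters the negative quadrant and stays there.

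Finally, when $M(t_0)=0$ neither correction is needed, and recurrence can be weakened to $|\mathcal P|\le N+1$. This follows from a diagonal dominance argument of the kind used for relaxation methods [1]. Write $M=\sum_P c_PP$, where $c_P$ starts at $0$, obeys $\dot c_P=\lambda(y-M\cdot P)$ while $P$ is presented, and is otherwise constant. Put $C=(R+1)/2$. As long as every $|c_Q|\le C$, condition (9) gives
$$|M\cdot P-c_P|\le N\varepsilon C<C-1 .$$
So the active coefficient moves inward at $\pm C$, and the cube $\max_Q|c_Q|\le C$ is never left. Hence $|M\cdot P|<2C-1=R$ at all times. Between presentations of $P$, however far apart, $c_P$ is fixed and $M\cdot P$ changes by at most $2CN\varepsilon$. Under (11) this is less than $1-4\lambda$, which is all that the proof of Theorem 4.3 requires.

## 6. Proofs of the theorems

Denote the magnitudes of the response at the beginning and end of step $k$ by
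$$b_k=|M(t_{k-1})\cdot P_k|,\qquad e_k=|M(t_k)\cdot P_k| .$$
Put $L=(R+1)(1+\varepsilon)^N$, so that $N\varepsilon L=\theta(R+1)<R-1$ by (9). Choose $\delta\in(0,0.01]$ and then $T_*$ so that
$$1+\delta+N\varepsilon L<R,\qquad Le^{-\lambda T_*}\le\delta .$$

**Proof of Theorem 4.2.** Call $\max\{1,|M(t)\cdot P|\}$ the *level* of $P$ at time $t$. By (3) and (7), during step $k$ the level of $P_k$ does not rise, and any other level rises by at most $\varepsilon(1+b_k)$. We show by induction that
$$1+b_k\le L\qquad\text{for all }k. \tag{13}$$
Each step multiplies the quantity $1+(\text{largest level})$ by at most $1+\varepsilon$. This gives (13) for $k\le N+1$.

Suppose (13) holds for $k\le j$, where $j\ge N+1$. Then $e_k\le1+\delta$ for these $k$, by (3). Consider a time $t\le t_j$ by which some presentation of $P$ has been completed. At most $N$ steps with other patterns have begun since the latest such presentation, so the level of $P$ is at most
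$$1+\delta+N\varepsilon L<R. \tag{14}$$
Every pattern has been presented by time $t_j$. Hence $b_{j+1}<R$, and the induction is complete.

Now (14) gives (10). Before the first presentation of $P$ is completed, the same count, started at $t_0$, shows that its level is less than $R+N\varepsilon L$. ∎

We have also shown that $e_i\le1.01$ for all $i$, and that $b_i<R$ for $i\ge N+2$.

**Proof of Theorem 4.3.** Increase $T_*$ to at least the time $T_0$ of Proposition 2.1, with the present $L$ and $\eta=\min\{\rho,\lambda\}$. By (13), the proposition's condition $|x(0)|\le L$ holds at every step.

Let $k<j$ be successive steps at which $P$ is presented, with $k\ge n$. The set $W=\{k+1,\dots,j-1\}$ has at most $N$ elements. We claim that
$$\varepsilon\sum_{i\in W}(1+b_i)\le1-4\lambda . \tag{15}$$

Grant this for the moment. By Proposition 2.1, step $n$ ends with $M\cdot P$ and $y$ both within $\eta$ of $J$. If step $k$ ends in this way, then (7) and (15) give
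$$J\,M(t_{j-1})\cdot P\ge(1-\lambda)-(1-4\lambda)=3\lambda .$$
Since $I_j\in\{0,J\}$, the proposition shows that step $j$ ends in the same way. Thus (12) follows by induction.

It remains to prove (15). By (13), its left side is at most $\theta(R+1)<R-1$. In view of (4), this settles the case $R\le7/4$, and also the case $N=n=1$ under its additional assumption. In the remaining cases it suffices, by (11) and (4), to show that
$$\sum_{i\in W}b_i\le NR. \tag{16}$$

If $k>N$, every term of this sum is less than $R$. If $k\le N$, then $W\subset\{1,\dots,2N\}$, and $N\ge2$ because $(N,n)\ne(1,1)$. Applying (8) to each of the first $2N$ steps and adding, we get
$$\sum_{i=1}^{2N}b_i^2=\|M(t_0)\|^2-\|M(t_{2N})\|^2+\sum_{i=1}^{2N}e_i^2\ \le\ R^2+(2N-1)(1.01)^2\ \le\ NR^2 .$$
The first inequality uses $e_{2N}\le\|M(t_{2N})\|$. The second uses $2N-1\le3(N-1)$ and $3(1.01)^2<(7/4)^2<R^2$. Since $|W|\le N$, the Cauchy–Schwarz inequality gives (16). ∎
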